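# EXPONENTIAL THRESHOLDS FOR ASYNCHRONOUS SUCCESSIVE CONVEX APPROXIMATION WITH STALE BLOCKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the asynchronous method AsyFLEXA, a core solves a $c$-strongly convex subproblem built on data up to $\tau$ iterations old, and averages the solution, with weight $\gamma$, into the current value of a block. We ask how large $c$ must be when other cores may have changed that very block in the meantime. For coercive problems with a smooth nonconvex term and a separable convex regularizer, we find the worst-case critical value of $c$ in three settings, up to factors polynomial in $\tau$ when the other parameters are fixed. It is $(1-\gamma)^{-\tau/2}$ for arbitrary schedules and $\gamma<1$. It is $(1-\gamma/N)^{-\tau/2}$ when $N\ge3$ blocks are sampled uniformly and the delays depend only on the time and the selected block. It is $(1-1/N)^{-\tau}$ when, under the same sampling, $\gamma=1$ and the delays may also depend on the history. The lower bounds hold already for a strongly convex quadratic; in the random settings they assert divergence in mean. It follows that the constant-stepsize condition first stated for AsyFLEXA is not sufficient if the updated block can be stale.

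***Index Terms***— Asynchronous algorithms; successive convex approximation; history-dependent delays; lower bounds.

## 1. INTRODUCTION

This paper is concerned with the problem

$$\min_{x\in\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N}\ F(x)\triangleq f(x)+\sum_{i=1}^N g_i(x_i),\tag{1}$$

where $f$ is smooth and possibly nonconvex, while the $g_i$ and $\mathcal X_i$ are convex. In the method AsyFLEXA of Cannelli, Facchinei, Kungurtsev and Scutari [1], a core reads a delayed vector $\tilde x^k$ and computes the minimizer $\hat x_i(\tilde x^k)$ of a $c$-strongly convex model of $F$ in block $i$. It then reads block $i$ a second time and writes

$$x_i^{k+1}=(1-\gamma)x_i^k+\gamma\,\hat x_i(\tilde x^k).\tag{2}$$

Two parameters damp this iteration: the stepsize $\gamma$ and the proximal weight $c$. With $L$ the Lipschitz constant of the partial gradients of $f$ and $\tau$ the largest delay, [1, Theorem 3] states convergence under

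$$c>\gamma L\,(1+\tau^2/2).\tag{3}$$

According to (3), any stepsize can be paid for by a weight polynomial in $\tau$. The two parameters do not act alike, however, since

$$x_i^{k+1}-x_i^k=\gamma\big(\hat x_i(\tilde x^k)-\tilde x_i^k\big)+\gamma\big(\tilde x_i^k-x_i^k\big).$$

A large $c$ shrinks the first term. It does not damp the second, which pulls the block back toward an old value. The longer versions [2, 3] of [1] assume $\tilde x_i^k=x_i^k$, which removes this term, and the experiments of [1] satisfy that assumption. Yet the second read matters only when the assumption fails. *Can the proximal weight compensate for a stale block, and at what price?*

Our main contribution is an answer to this question. We show that:

i) for $\gamma<1$, a weight of order $\gamma\tau L(1-\gamma)^{-(\tau+1)/2}$ suffices for every schedule that has delays at most $\tau$ and visits all blocks regularly, and this exponential rate is exact;

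ii) for uniform sampling of $N\ge3$ blocks, with delays that depend only on the time and the block, the exact rate is $(1-\gamma/N)^{-\tau/2}$;

iii) under the same sampling with $\gamma=1$, letting the delays depend on the history squares the critical weight, up to polynomial factors; and

iv) [1, Theorem 3] fails as printed, already with two cores. The results of [2, 3] are not contradicted.

History dependence is the distinctive feature of the probabilistic model of [1], and iii) measures its cost.

Most analyses of asynchronous block methods add a stale increment to the current block, or center the proximal step at the current block [5–9]. The second term above is then absent. Averaging of stale points is used, with one block, in [10]. The case $\gamma=1$ is the method DEGAS [11], for which $c>L/2$ suffices when the problem is convex, the reads are consistent, and the delays are independent of the uniformly sampled blocks. Divergence of overwriting iterations on linear systems goes back to Chazan and Miranker [12]. Convergence of agreement-based gradient methods for sufficiently small steps, on smooth unconstrained problems, goes back to Tsitsiklis, Bertsekas and Athans [13]. We know of no earlier determination of the thresholds i)–iii).

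Our proofs borrow several ideas. The virtual iterate comes from [13], and the device of keeping two values alive through delays from [12]. Inequality (9) below is a cross-ratio estimate in the spirit of Birkhoff [14]. The summation in (13) follows a classical argument for Hardy-type inequalities, and one case of Lemma 5 uses the coalescing walks of the voter model [15].

## 2. MODEL AND ALGORITHM

**Assumption A (On the problem).**

- **(A1)** The sets $\mathcal X_i\subseteq\mathbb R^{n_i}$ are nonempty, closed and convex;
- **(A2)** $f$ is $C^1$ near $\mathcal X$, and each $\nabla_if$ is $L$-Lipschitz on $\mathcal X$;
- **(A3)** Each $g_i$ is convex and continuous on $\mathcal X_i$;
- **(A4)** $F$ is coercive on $\mathcal X$, with minimum $F^*$.

**Assumption B (On the surrogates).** The functions $\tilde f_i:\mathcal X_i\times\mathcal X\to\mathbb R$ satisfy:

- **(B1)** $\tilde f_i(\cdot\,;y)$ is $C^1$ and $c$-strongly convex;
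- **(B2)** $\nabla\tilde f_i(y_i;y)=\nabla_if(y)$;
- **(B3)** $\nabla\tilde f_i(x_i;\cdot)$ is $L_B$-Lipschitz.

Define

$$\hat x_i(y)\triangleq\operatorname*{argmin}_{x_i\in\mathcal X_i}\ \tilde f_i(x_i;y)+g_i(x_i),\qquad R_i(y)\triangleq\hat x_i(y)-y_i .$$

The optimality condition of this subproblem yields three standard facts (cf. [4]). The residual $R=(R_i)_i$ vanishes exactly at the stationary points of (1). Each $R_i$ is $(1+L_B/c)$-Lipschitz. Finally,

$$\nabla_if(y)^TR_i(y)+g_i(\hat x_i(y))-g_i(y_i)\le-c\|R_i(y)\|^2.\tag{4}$$

**Algorithm 1 (AsyFLEXA with constant stepsize [1]).** Choose $x^0\in\mathcal X$ and $\gamma\in(0,1]$, and put $x^k=x^0$ for $k<0$. For $k=0,1,\dots$:

- (S.1) A block index $i^k$ and a delay vector $d^k$ are realized;
- (S.2) Form $\tilde x^k=(x_1^{k-d_1^k},\dots,x_N^{k-d_N^k})$;
- (S.3) Update block $i=i^k$ by (2), leaving the other blocks unchanged.

The *schedule* $\{(i^k,d^k)\}_k$ is a random process, possibly deterministic. Let $\mathcal F^k$ be the $\sigma$-algebra generated by its terms before time $k$.

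**Assumption C (On the schedule).**

- **(C1)** $0\le d_j^k\le\tau$ for all $j,k$, where $\tau\ge1$;
- **(C2)** Either $\mathbb P(i^k=i\mid\mathcal F^k)\ge p_{\min}>0$ for all $i,k$, or every block is updated within any $B+1$ consecutive iterations.

### 2.1. Examples and special cases

**Arbitrary schedules:** Only Assumption C is imposed, and $N$ is unrestricted.

**Uniform schedules:** $\mathbb P(i^k=i\mid\mathcal F^k)=1/N$ for all $i,k$. The delays may depend on $i^k$ and on the history. This is the shared-memory example of [1, Sec. 2.1].

**Oblivious schedules:** These are the uniform schedules in which $d^k$ is a deterministic function of $(k,i^k)$.

The *critical weight* of a class is the infimum of the numbers $\lambda$ such that $c>\lambda L$ implies $\mathbb E\|R(x^k)\|^2\to0$ for every schedule in the class, every $x^0$, and all data satisfying Assumptions A and B. We denote the three critical weights by $c^\star_{\rm arb}$, $c^\star_{\rm uni}$ and $c^\star_{\rm obl}$.

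### 2.2. Convergence and iteration complexity

All proofs are in Sec. 5.

**Theorem 1.** *Let Assumptions A–C hold, together with one of the following:*

- *(I) $\gamma<1$, and $K=4\tau(1-\gamma)^{-(\tau+1)/2}$;*
- *(II) the schedule is oblivious, $N\ge2$, and $K=16\tau^2(1-\gamma/N)^{-(\tau+1)/2}$;*
- *(III) $\mathbb P(i^k=i\mid\mathcal F^k)\le p$ for all $i,k$, with $\gamma p<1$, and $K=4\tau(1-\gamma p)^{-\tau}$.*

*Suppose that*

$$c>\gamma L\,(2K+1/2).\tag{5}$$

*Then, almost surely, $\{x^k\}$ is bounded, all its limit points are stationary, and $F(x^k)$ converges. Moreover,*

$$\sum_{k\ge0}\mathbb E\|R(x^k)\|^2\le C\,\big(F(x^0)-F^*\big),$$

*where $C$ depends only on $\gamma,c,L,L_B,K,N$ and the constant in (C2). In particular, some $k=O(1/\epsilon)$ satisfies $\mathbb E\|R(x^k)\|^2\le\epsilon$.*

Condition (5) is linear in $\tau$ over two useful ranges. If $\gamma(\tau+1)\le1$, then $c>17\gamma\tau L$ suffices for arbitrary schedules. If $N\ge2$ and $\gamma\tau\le N$, then $c>33\gamma\tau L$ suffices for uniform schedules, even with $\gamma=1$. Both claims follow from $(1-t)^{-1}\le4^t$ on $[0,1/2]$.

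## 3. LOWER BOUNDS

We now show that the exponentials in Theorem 1 cannot be avoided. Both examples have $g_i=0$ and use the surrogate

$$\tilde f_i(x_i;y)=\nabla_if(y)^T(x_i-y_i)+\tfrac c2\|x_i-y_i\|^2 .$$

The mechanism is the same in both. Long runs of stale writes make a block alternate between two values. The averaging mixes these values only by an exponentially small amount per cycle, while gradient steps of size $1/c$ drive them apart.

**Example 1: Least squares.** On $\mathbb R^N$, with $N\ge3$ scalar blocks, let

$$f(x)=\tfrac12(24x_1+20x_2+x_3)^2+99(x_1+x_2)^2+\tfrac12\sum_{i\ne3}x_i^2.\tag{6}$$

This function is strongly convex, and one may take $L=1375$.

**Theorem 2.** *There is an absolute constant $\eta_0>0$ with the following property. Let $\tau\ge6$ and $c\ge1/\eta_0$. In each case below there is a schedule of the stated type, satisfying Assumption C, such that Algorithm 1 applied to (6) has $\limsup_k(\mathbb E\|x^k\|)^{1/k}>1$ for all $x^0$ outside a proper subspace.*

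- *(a) A deterministic schedule with $B\le\tau$, if $N=3$ and $c\,(1-\gamma)^{\lfloor\tau/2\rfloor-2}\le\eta_0$.*
- *(b) An oblivious schedule, if $c\,(1-\gamma/N)^{\lfloor\tau/2\rfloor-2}\le\eta_0$.*
- *(c) A uniform schedule, if $\gamma=1$ and $c\,\tau^4(1-1/N)^{\tau}\le\eta_0$.*

**Example 2: A nonconvex problem on a box.** With a nonconvex objective, one block is enough and the constants are explicit.

**Theorem 3.** *Let $\gamma<1$, $\tau\ge1$, and*

$$0<c<\tfrac L2\big[(1-\gamma)^{-\lfloor(\tau+1)/2\rfloor}-1\big].$$

*There are a problem with one block on a box in $\mathbb R^2$, a starting point, and a deterministic schedule, satisfying Assumptions A–C, for which $\{x^k\}$ has nonstationary limit points.*

The values $\tau=1$, $\gamma=0.9$, $c=2L$ satisfy both (3) and the hypothesis of Theorem 3. The schedule is then that of two cores writing in turn. Thus [1, Theorem 3] needs a further hypothesis, such as the one made in [2, 3].

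Theorems 1–3 together give the answer to our question.

**Corollary 4.** *For $\gamma<1$,*

$$\tfrac12\big[(1-\gamma)^{-\lfloor(\tau+1)/2\rfloor}-1\big]\le c^\star_{\rm arb}\le\gamma\big[8\tau(1-\gamma)^{-(\tau+1)/2}+\tfrac12\big].$$

*For $\gamma=1$ and $\tau\ge6$, $c^\star_{\rm arb}=\infty$. For fixed $N\ge3$ and $\tau\to\infty$,*

$$c^\star_{\rm obl}=(1-\gamma/N)^{-\tau/2}\,\tau^{O(1)}\quad\text{for each fixed }\gamma\in(0,1],$$

$$c^\star_{\rm uni}=(1-1/N)^{-\tau}\,\tau^{O(1)}\quad\text{for }\gamma=1,$$

*where the $O(1)$ exponents are bounded in absolute value.*

## 4. CONCLUSIONS

For $\gamma<1$, a large proximal weight always compensates for a stale block, but the required weight can be exponential in the delay. For arbitrary schedules it is of order $\gamma\tau L$ while $\gamma(\tau+1)\le1$, and it grows like $(1-\gamma)^{-\tau/2}$ beyond that range. Uniform sampling keeps a linear weight sufficient up to $\gamma\tau=N$.

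Two points remain open. We have not determined the polynomial factors in Corollary 4. For uniform schedules with $\gamma<1$, our bounds place the exponential rate only between $(1-\gamma/N)^{-\tau/2}$ and $(1-\gamma/N)^{-\tau}$.

## 5. APPENDIX: PROOFS

### 5.1. The averaging recursion

Fix a block $i$. Removing the residual from (2) leaves the recursion

$$y^{k+1}=\beta_ky^k+(1-\beta_k)\,y^{k-d_i^k},\qquad\beta_k\triangleq1-\gamma\,\mathbf 1\{i^k=i\}.\tag{7}$$

For a scalar solution, let $m^k$ and $M^k$ be the minimum and maximum of $y^{k-\tau},\dots,y^k$, and let $D^k=M^k-m^k$. Then $m^k$ is nondecreasing and $M^k$ is nonincreasing. The key lemma says that a perturbation which has little effect on the limit can cause only limited disagreement along the way.

**Lemma 5.** *Assume (C1) and one of (I)–(III). Let $y$ solve (7) for $k\ge k_0$, from deterministic initial values in $[0,1]$ with $y^{k_0}=1$. Then $y^k$ converges almost surely to a limit $w$, and*

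$$\mathbb E\Big[\sum_{k\ge k_0}D^k\,\Big|\,\mathcal F^{k_0}\Big]\le K\sqrt{\mathbb E[w\mid\mathcal F^{k_0}]}.$$

*Proof.* Condition on $\mathcal F^{k_0}$ and shift time so that $k_0=0$. Define $w=\lim m^k$ and $W=\mathbb Ew$; convergence of $y^k$ to $w$ will follow from $D^k\to0$. For $j\ge k\ge0$, (7) gives

$$y^{j+1}-m^k\ge\beta_j(y^j-m^k),\qquad M^k-y^{j+1}\ge\beta_j(M^k-y^j).\tag{8}$$

**Case (I).** Put $\beta=1-\gamma$ and $\Theta=\beta^{-(\tau+1)/2}$. We claim that, on every sample path,

$$(D^{k+2\tau})^2\le\Theta^2\,(m^{k+2\tau}-m^k)(M^k-M^{k+2\tau}).\tag{9}$$

Write $m',M',D'$ for the values at time $k+2\tau$, and assume $D'>0$. Call an index $j$ *high* if $y^j\ge M'$ and *low* if $y^j\le m'$. By monotonicity, each window $[j-\tau,j]$ with $0\le j\le k+2\tau$ contains an index of each kind.

The claim and (8) are invariant under $y\mapsto-y$. We may therefore assume that in $[k,k+\tau]$ some high index precedes a low index $b$. Let $a$ be the last high index before $b$. The window $[a+1,a+\tau+1]$ contains a high index $a'$, and necessarily $a'>b$. By (8),

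$$m'-m^k\ge y^b-m^k\ge\beta^{b-a}(y^a-m^k)\ge\beta^{b-a}D',$$

$$M^k-M'\ge M^k-y^{a'}\ge\beta^{a'-b}(M^k-y^b)\ge\beta^{a'-b}D'.$$

Multiplying these and using $a'-a\le\tau+1$ proves (9).

Summed over $k\ge0$, the two differences in (9) total at most $2\tau w$ and $2\tau$, respectively. By Cauchy–Schwarz, $\sum_{k\ge2\tau}D^k\le2\tau\Theta\sqrt w$. Also $w\ge m^\tau\ge\beta^\tau$, so each of the first $2\tau$ terms satisfies $D^k\le1\le\Theta\sqrt w$. Hence $\sum_kD^k\le4\tau\Theta\sqrt w$, and Jensen's inequality finishes this case.

**Case (II).** Put $\Theta=(1-\gamma/N)^{-(\tau+1)/2}$ and $\rho_k=(1-1/\Theta)^{\lfloor k/(2\tau)\rfloor}$. We first show that $\mathbb ED^k\le\tau\rho_k$.

On the event $i^j=i$, the read time $j-d_i^j$ is a deterministic number $r_j$. Give each index $j+1\ge1$ a parent: it is $r_j$ if $i^j=i$ and an independent coin of bias $\gamma$ shows heads, and $j$ otherwise. These choices are independent, and each equals $j$ with probability at least $1-\gamma/N$. Let $A(a)$ be the first nonpositive index in the ancestral line starting at $a$. By induction, $y^a$ is the conditional expectation of $y^{A(a)}$ given the schedule. Thus $\mathbb E|y^a-y^b|\le\mathbb P(A(a)\ne A(b))$.

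Follow the lines of $a,b\in[k-\tau,k]$, always moving the larger point to its parent. A move has length between $1$ and $\tau+1$, and uses a choice not yet revealed. A *trial* has two stages. First, move the larger point until the distance is at most $(\tau+1)/2$; it cannot jump over this range. Second, move the point that is now larger until it meets or passes the other.

With probability at least $1/\Theta$ the second stage consists of unit steps, and the lines merge. Each stage lowers the minimum of the two points by at most $\tau$, so $\lfloor k/(2\tau)\rfloor$ trials can be made by moving positive indices only. Hence $\mathbb E|y^a-y^b|\le\rho_k$. Summing over the $\tau$ consecutive pairs of the window gives $\mathbb ED^k\le\tau\rho_k$. In particular, $y^k\to w$ almost surely.

The means $\mathbb Ey^k$ solve a deterministic recursion of the form (7) with $\beta_k\equiv1-\gamma/N$, and they tend to $W$. By Case (I), their window oscillations $\bar D^k$ satisfy $\sum_k\bar D^k\le4\tau\Theta\sqrt W$. Furthermore,

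$$\mathbb ED^k\le\sum_{j=k-\tau}^k\mathbb Ey^j\le2\tau(W+\bar D^k).$$

The two bounds on $\mathbb ED^k$ imply $\mathbb ED^k\le2\tau(\bar D^k+\sqrt{W\rho_k})$. Since $\sum_k\sqrt{\rho_k}\le4\tau\Theta$, the total is at most $16\tau^2\Theta\sqrt W$.

**Case (III).** Put $\delta=(1-\gamma p)^\tau$ and $Q_j=\beta_j\cdots\beta_{j+\tau-1}$, so that $\mathbb E[Q_j\mid\mathcal F^j]\ge\delta$. By (8), for $j\ge k$,

$$m^{j+\tau}-m^k\ge Q_j(y^j-m^k),\qquad M^k-M^{j+\tau}\ge Q_j(M^k-y^j).\tag{10}$$

Taking $j=k=0$ gives $W\ge\delta$. Adding the two inequalities for $j=k$ gives $D^{k+\tau}\le(1-Q_k)D^k$. Therefore $\Delta_n\triangleq D^{n\tau}$ satisfies $\mathbb E\Delta_n\le(1-\delta)^n$, and so $\sum_{n\ge0}\mathbb E\Delta_n^{1/2}\le2/\delta$.

Fix $\lambda\in(0,1)$ and $k=n\tau$. If $\Delta_{n+1}>\lambda$, there is a first $j\in[k,k+\tau]$ with $y^j-m^k>\lambda$. Applying (10) at this stopping time yields

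$$\mathbb E[m^{k+2\tau}-m^k]\ge\delta\lambda\,\mathbb P(\Delta_{n+1}>\lambda).$$

Summing over $n$ gives $\sum_{n\ge1}\mathbb P(\Delta_n>\lambda)\le2W/(\delta\lambda)$. Integrate against $\frac32\lambda^{1/2}d\lambda$ on $(0,1)$, and add $\Delta_0^{3/2}\le1\le W/\delta$. The result is $\sum_{n\ge0}\mathbb E\Delta_n^{3/2}\le7W/\delta$. By Cauchy–Schwarz,

$$\mathbb E\sum_kD^k\le\tau\sum_n\mathbb E\Delta_n\le\tau\sqrt{14W}/\delta\le K\sqrt W.\qquad\blacksquare$$

### 5.2. Proof of Theorem 1

Let $u^k=R_{i^k}(\tilde x^k)$, padded with zeros when regarded as a full vector. The sequence $x_i^k$ obeys (7), with the additional term $\gamma u^k$ when $i^k=i$.

**Step 1: A virtual iterate.** The initial windows allowed in Lemma 5 span $\mathbb R^{\tau+1}$. Hence, almost surely, every solution of (7) converges, for every block and every starting time. The limit of the solution started at time $k$ is linear and monotone in the initial window, and it preserves constants. It is therefore a convex combination

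$$\Pi_i^k(y)=\sum_{j=k-\tau}^k\pi_{ij}^k\,y^j,$$

with coefficients that depend on the future of the schedule. If a sequence obeys (7) at step $k$ up to an additive term $\zeta$, then

$$\Pi_i^{k+1}(y)=\Pi_i^k(y)+\pi_{i,k+1}^{k+1}\,\zeta.\tag{11}$$

Define

$$w^k=\pi^{k+1}_{i^k,k+1},\qquad z_i^k=\Pi_i^k(x_i),\qquad V^k=f(z^k)+\sum_i\Pi_i^k\big(g_i(x_i)\big).$$

By convexity, $z^k\in\mathcal X$ and $V^k\ge F(z^k)\ge F^*$. Also $z^0=x^0$ and $V^0=F(x^0)$. By (11), $z^{k+1}=z^k+\gamma w^ku^k$.

Let $h_l$ be the solution of (7) for block $i^l$, started at time $l+1$ with $h_l^{l+1}=1$ and $h_l^j=0$ for $j\le l$. Its limit is $w^l$. Denote its window oscillations by $D_l^k$. By linearity,

$$x^k=x^0+\gamma\sum_{l<k}h_l^ku^l,\qquad z^k=x^0+\gamma\sum_{l<k}w^lu^l.$$

For $l<k$, the numbers $w^l,h_l^{k-\tau},\dots,h_l^k$ lie in an interval of length $D_l^k$. Consequently, any two of the vectors $z^k,\tilde x^k,x^{k-\tau},\dots,x^k$ are within distance

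$$e^k\triangleq\gamma\sum_{l<k}D_l^k\|u^l\|.$$

**Step 2: Descent.** Let $i=i^k$. By convexity, the sequence $g_i(x_i^j)$ obeys (7) at step $k$ up to a term $\zeta\le\gamma[g_i(\hat x_i(\tilde x^k))-g_i(\tilde x_i^k)]$. For the other blocks $\zeta=0$. The descent lemma for $f$, together with (11), (4) and $0\le w^k\le1$, gives

$$\begin{aligned}V^{k+1}-V^k&\le\gamma w^k\big[\nabla_if(z^k)^Tu^k+g_i(\hat x_i(\tilde x^k))-g_i(\tilde x_i^k)\big]+\tfrac L2\gamma^2w^k\|u^k\|^2\\&\le-\gamma\big(c-\tfrac{\gamma L}2\big)w^k\|u^k\|^2+\gamma L\,w^ke^k\|u^k\|.\end{aligned}\tag{12}$$

This holds path by path, so the dependence of $w^k$ on the future causes no difficulty.

**Step 3: The accumulated error.** Let

$$U_n=\mathbb E\sum_{k<n}w^k\|u^k\|^2,\qquad E_n=\mathbb E\sum_{k\le n}(e^k)^2.$$

Both are finite, because there are finitely many histories of length $n$. Expand the squares, and use $D_j^k\le D_j^{l+1}$ for $j\le l<k$:

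$$\sum_{k\le n}(e^k)^2\le2\gamma^2\sum_{j\le l<n}\|u^j\|\,\|u^l\|\sum_{k>l}D_j^kD_l^k\le2\gamma\sum_{l<n}\|u^l\|\,e^{l+1}\sum_{k>l}D_l^k.\tag{13}$$

The variables $i^l$, $u^l$ and $e^{l+1}$ are $\mathcal F^{l+1}$-measurable. Lemma 5 and Cauchy–Schwarz thus give

$$E_n\le2\gamma K\,\mathbb E\sum_{l<n}\|u^l\|\,e^{l+1}\sqrt{\mathbb E[w^l\mid\mathcal F^{l+1}]}\le2\gamma K\sqrt{U_nE_n}.$$

Hence $E_n\le4\gamma^2K^2U_n$, and $\mathbb E\sum_{k<n}w^ke^k\|u^k\|\le\sqrt{U_nE_n}\le2\gamma KU_n$. Summing (12),

$$\gamma\big[c-\gamma L(2K+\tfrac12)\big]\,U_n\le F(x^0)-F^*.$$

Since $D_l^{l+1}=1$, Lemma 5 also gives $\mathbb E[w^l\mid\mathcal F^{l+1}]\ge K^{-2}$. Under (5) we obtain

$$\mathbb E\sum_{k\ge0}\big(\|u^k\|^2+(e^k)^2\big)\le\frac{5K^2\,(F(x^0)-F^*)}{\gamma\,[c-\gamma L(2K+1/2)]}.\tag{14}$$

**Step 4: Conclusion.** We have

$$\|R_{i^k}(x^k)\|\le\|u^k\|+(1+L_B/c)\,e^k,\qquad\|x^{k+1}-x^k\|\le e^{k+1}.$$

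Under the first alternative of (C2), $\mathbb E\|R_{i^k}(x^k)\|^2\ge p_{\min}\mathbb E\|R(x^k)\|^2$. Under the second, each $i$ equals $i^j$ for some $j\in[k,k+B]$, and

$$\|R_i(x^k)\|\le\|R_{i^j}(x^j)\|+(1+L_B/c)(e^{k+1}+\dots+e^{k+B}).$$

In both cases, (14) gives the stated bound on $\sum_k\mathbb E\|R(x^k)\|^2$. So $R(x^k)\to0$ almost surely, and limit points are stationary by continuity of $R$.

By (12) and (14), the positive increments of $V^k$ are almost surely summable. As $V^k\ge F^*$, the sequence $V^k$ converges. Coercivity makes $\{z^k\}$ bounded, and $e^k\to0$ makes $\{x^k\}$ bounded. Uniform continuity of $f$ and the $g_i$ on compact sets gives $V^k-F(x^k)\to0$. $\blacksquare$

### 5.3. Proof of Theorem 2

Put $\alpha=1/c\le1$ and $\beta=1-\gamma$, with the convention $0^0=1$. The blocks $i>3$ are decoupled from the first three; they are read without delay and play no further role.

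**The reads.** Divide time into cycles, each made of three consecutive phases I, II, III. Let $(\xi_1,\xi_2,b)$ be the values of blocks 1, 2, 3 at the start of a cycle, and write $\xi=(\xi_1,\xi_2)$. Let $a$ be the value of block 3 at the start of the previous phase III; in the first cycle, $a=b=x_3^0$. Let $a'$ be the value of block 3 at the end of phase I. The updates use the following reads.

| Updated block | Phase I | Phase II | Phase III |
|---|---|---|---|
| 1 | $(\xi,a)$ | $(\xi,a')$ | $(\xi,a')$ |
| 2 | $(\xi,b)$ | $(\xi,b)$ | $(\xi,b)$ |
| 3 | $(\xi,a)$ | $(\xi,a')$ | $(\xi,b)$ |

Let $n_{\rm I},n_{\rm II},n_{\rm III}$ count the updates of block 3 in the three phases, and let $\nu_1,\nu_2$ count those of blocks 1 and 2 in the whole cycle. Marking the values for the next cycle by $+$, we get

$$\begin{aligned}
a'&=\beta^{n_{\rm I}}b+(1-\beta^{n_{\rm I}})\big(a-\alpha\nabla_3f(\xi,a)\big),\\
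a^+&=a'-(1-\beta^{n_{\rm II}})\,\alpha\nabla_3f(\xi,a'),\\
b^+&=\beta^{n_{\rm III}}a^++(1-\beta^{n_{\rm III}})\big(b-\alpha\nabla_3f(\xi,b)\big),\\
\xi_1^+&=\xi_1-(1-\beta^{\nu_1})\,\alpha\nabla_1f(\xi,\bar a),\\
\xi_2^+&=\xi_2-(1-\beta^{\nu_2})\,\alpha\nabla_2f(\xi,b).
\end{aligned}$$

Here $\bar a$ is a convex combination of $a$ and $a'$, with weights fixed by the order of the updates. The state $v=(\xi_1,\xi_2,a,b)$ therefore evolves linearly, $v^+=\Phi v$. For an absolute constant $C_0\ge1+\|H\|$,

$$\|\Phi-I+\alpha H\|\le C_0\big[\alpha^2+\beta^{n_{\rm I}}+\beta^{n_{\rm III}}+\alpha(\beta^{n_{\rm II}}+\beta^{\nu_1}+\beta^{\nu_2})\big],\tag{15}$$

where

$$H=\begin{pmatrix}775&678&24&0\\678&599&0&20\\48&40&2&0\\24&20&0&1\end{pmatrix}.$$

**Instability.** Clearing the upper right block by row operations gives

$$\det H=2(199^2-198^2)=794,\qquad\det(I+H)=6(392\cdot400-358\cdot438)=-24.$$

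So $-H$ has an eigenvalue in $(0,1)$ and another in $(1,\infty)$. By continuity of eigenvalues, there is an absolute $\eta\in(0,1)$ such that every matrix $\Psi$ with

$$\|\Psi-I+\alpha H\|\le6C_0\eta\alpha\tag{16}$$

has at least two eigenvalues of real part greater than 1. The vectors $v$ with $\limsup_n\|\Psi^nv\|^{1/n}\le1$ then form a subspace of dimension at most two. The initial states $v^0=(x_1^0,x_2^0,x_3^0,x_3^0)$ fill a subspace of dimension three. Hence $\limsup_n\|\Psi^nv^0\|^{1/n}>1$ for all $x^0$ outside a proper subspace.

Set $\eta_0=\eta^3$, so that $\alpha\le\eta$. In each case it remains to choose the phases and find a matrix $\Psi$ that satisfies (16) and

$$\|\Psi^nv^0\|\le2\sum_{k=0}^{n\tau}\mathbb E\|x^k\|.\tag{17}$$

**Case (a).** Let $j\ge1$ be the least integer with $\beta^j\le\eta$, and let $J=\lfloor\tau/2\rfloor-2j$. Since $\beta^{j-1}>\eta$, the hypothesis gives

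$$\beta^J\le\eta^{-2}\beta^{\lfloor\tau/2\rfloor-2}\le\eta\alpha<1.$$

In particular $J\ge1$. Let phases I and III each consist of $J$ updates of block 3, and let phase II consist of $j$ updates of each block. A cycle has length $2J+3j\le\tau$, so all delays are at most $\tau$ and (C2) holds with $B\le\tau$. By (15), $\Psi=\Phi$ satisfies (16). The state after $n$ cycles consists of coordinates of two iterates of index at most $n\tau$, which gives (17).

**Case (b).** Define $j$ and $J$ in the same way, with $1-\gamma/N$ in place of $\beta$. Sample the blocks independently and uniformly, and give the phases the fixed lengths $J,3j,J$. The schedule is oblivious. If a block is updated $\nu$ times in a fixed interval of length $\ell$, then $\mathbb E\beta^\nu=(1-\gamma/N)^\ell$. Thus $\Psi=\mathbb E\Phi$ satisfies (16). The matrices of different cycles are independent and identically distributed, so the mean state after $n$ cycles is $\Psi^nv^0$. This gives (17).

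**Case (c).** Now $\beta=0$. Sample the blocks independently and uniformly. End phase I with its first update of block 3. End phase II once blocks 3, 1, 2 have been updated in this order, not necessarily consecutively. End phase III with the next update of block 3. All five counts in (15) are positive, so $\|\Phi-I+\alpha H\|\le C_0\alpha^2$.

The value $a^+$ stays in memory until the last iteration of the cycle overwrites it. Hence the prescribed reads have delay at most $\tau$ during the first $\tau$ iterations of any cycle. If a cycle is unfinished after $\tau$ iterations, use zero delays from then on. This defines a uniform schedule satisfying (C1).

The cycle length $T$ is a sum of five independent geometric variables with parameter $1/N$. Therefore

$$\mathbb P(T>\tau)=(1-1/N)^\tau\sum_{r=0}^4\binom\tau r(N-1)^{-r}\le\tau^4(1-1/N)^\tau\le\eta\alpha .$$

It follows that $\Psi=\mathbb E[\Phi\,\mathbf 1\{T\le\tau\}]$ satisfies (16). The index sequences of the cycles are independent and identically distributed. Thus $\Psi^nv^0$ is the expectation of the state after $n$ cycles, multiplied by the indicator that each of these cycles has length at most $\tau$. This gives (17). $\blacksquare$

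### 5.4. Proof of Theorem 3

Let $J=\lfloor(\tau+1)/2\rfloor$, $q=(1-\gamma)^J$ and $\kappa=2q/(1-q)$. The hypothesis says that $c\kappa<L$. Note that $(1-q)(1+\kappa)=1+q$. On $\mathcal X=[-1,1]\times[0,1]$, define

$$f(s,t)=c\Big[-\tfrac\kappa2s^2+2\varepsilon(1+\kappa)^2\,s\,(t-q)_+^2+2t\Big].$$

For small $\varepsilon>0$, the gradient is $L$-Lipschitz on $\mathcal X$ and $\partial_tf\ge c$. Hence, for $s=O(\varepsilon)$,

$$\hat x(s,t)=\big((1+\kappa)s-2\varepsilon(1+\kappa)^2(t-q)_+^2,\ 0\big).$$

Let every iteration $k\in[nJ,(n+1)J)$ read $x^{(n-1)J}$. The delays are at most $2J-1\le\tau$. This is the schedule of two groups of $J$ cores, each group reading when it has finished writing. By (2),

$$x^{(n+1)J}=q\,x^{nJ}+(1-q)\,\hat x\big(x^{(n-1)J}\big).$$

Write $x^{nJ}=(s_n,t_n)$, and start from $x^0=(\varepsilon(1-q)(2+q),\,1)$. Then $t_n=q^n$, and the first coordinate of $\hat x(x^0)$ is $-\varepsilon q(1+q)$. The first two rounds both read $x^0$, and they give

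$$s_1=\varepsilon q(1-q),\qquad s_2=-\varepsilon q(1-q).$$

For $n\ge2$ we have $t_{n-1}\le q$, so by induction

$$s_{n+1}=qs_n+(1+q)s_{n-1}=-s_n.$$

Thus $(\pm\varepsilon q(1-q),\,0)$ are limit points. At each of them $s$ is interior to $[-1,1]$ and $\partial_sf=-c\kappa s\ne0$, so neither is stationary. $\blacksquare$
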